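\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Linear Proof of High-Temperature Strong Spatial Mixing for Two-State Spin Systems without Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Zhang proved that a two-state spin system without hard constraints, on a graph whose average degree along paths is at most $d$, has logarithmic strong spatial mixing for every external field if $(d-1)\tanh J<1$. Here $J$ is the largest absolute inverse temperature, and the distances considered are $kl+1$, where $l$ is the length over which degrees are averaged. We give a short proof with the same rate and constant. It applies the law of total probability along a single path. It needs no self-avoiding tree, no rational recursion, no contraction inequality for such a recursion, and no count of walks.

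Changing one estimate gives Zhang's theorem for large external fields, under a sign convention that we show cannot be dropped. With Weitz's algorithm, both bounds yield an FPTAS for fixed parameters when $l$ is of order $\log n$.

\section{Introduction}
Many counting problems ask for the partition function of a spin system, and self-reduction \cite{JVV86} turns this into the estimation of marginal probabilities. Weitz \cite{We06} and Bandyopadhyay and Gamarnik \cite{BG06} estimated marginals deterministically by showing that distant spins matter little. When this holds whatever nearby spins are fixed, it is called \emph{strong spatial mixing}.

Mossel and Sly \cite{MS08} established this property for the ferromagnetic Ising model on graphs that are sparse on average, under the tree uniqueness condition $(d-1)\tanh J<1$. The main theorem of Zhang \cite[Theorem 2.1]{Zh08} extends it to all two-state systems without hard constraints, with an explicit bound on the logarithm of the marginal. See \cite{ZLB09} for the bounded degree case.

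These proofs pass to Weitz's self-avoiding tree. The most direct route we know, followed by Li and Yang \cite{LY26} for multi-spin systems, leaves the tree implicit but keeps three steps of \cite{Zh08}. One derives an exact rational recursion for ratios of marginals, proves that each of its factors contracts a logarithmic distance (Birkhoff's inequality \cite{Bi57}), and bounds the number of self-avoiding walks.

In this paper we dispense with these steps by reversing the question. We allow both boundary conditions at once, and ask how the spin at the vertex affects the probability of the first one. The law of total probability gives a linear inequality for this effect, and we follow its largest term along one path. The relative weight of the two boundary conditions is ours to choose. Balancing it turns the additive estimate into the logarithmic one, with the required constant.

The linear inequality is the recursive coupling of Goldberg, Martin and Paterson \cite{GMP05}, written for a single event. Boundary spins placed on edges and changed one at a time come from their work, and the same telescoping underlies \cite{We06}. Related couplings are analyzed through the self-avoiding tree in \cite{CF24,CCYZ24}. It is classical that one constant governs both differences and ratios for a positive matrix \cite{Bi57,Ho63}, and additive mixing has been converted to ratio mixing on lattices, for example in \cite{Sp18}. The averaging along paths follows \cite{MS08,Zh08}. Our contribution is the choice of the event and of its free weight, which lets the linear argument prove the whole theorem.

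Section II states the results and Section III proves the two mixing theorems from first principles. Section IV gives the standard application to counting, and Section V concludes. The Appendix explains why two secondary statements of \cite{Zh08} need correction.

\section{Preliminaries and Main Results}
\subsection{Two-State Spin Systems}
Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. A two-state spin system without hard constraints is a distribution on $\{\pm1\}^V$ of the form
\[
P_G(X=x)=\frac{1}{Z(G)}\,e^{\sum_{uv\in E}\beta_{uv}(x_u,x_v)+\sum_{v\in V}h_v(x_v)},
\]
where all $\beta_{uv}$ and $h_v$ are real-valued and $\beta_{uv}(x,y)=\beta_{vu}(y,x)$. The inverse temperatures $J_{uv}$ and external fields $B_v$ are given by
\[
\begin{split}
4J_{uv}&=\beta_{uv}(+,+)+\beta_{uv}(-,-)\\
&\quad-\beta_{uv}(+,-)-\beta_{uv}(-,+),\\
2B_v&=h_v(+)-h_v(-).
\end{split}
\]
Put $J=\max|J_{uv}|$ and $\theta=\tanh J$.

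\subsection{Definitions and Notations}
We write $\delta_v$ for the degree of $v$ and $L(p)=\log\frac{p}{1-p}$ for the log-odds. All paths are self-avoiding.

\medskip
\textbf{Definition 2.1} For a positive integer $l$, the \emph{maximum average degree} $\Delta(G,l)$ is the maximum of $(\delta_{v_1}+\dots+\delta_{v_r})/l$ over paths $v_0,\dots,v_r$ with $r\le l$.

\medskip
If $\Delta(G,l)\le d$, then cutting a path $v_0,\dots,v_{kl}$ into $k$ equal pieces gives
\begin{equation}\label{avg}
\delta_{v_1}+\dots+\delta_{v_{kl}}\le kld.
\end{equation}
In \cite{Zh08} the length $l$ is written $a\log n$. Its size plays no role in the mixing theorems.

\medskip
\textbf{Definition 2.2} Let $\sigma,\eta$ be configurations on $\Lambda\subset V$, and let $i\notin\Lambda$. Put $\Theta=\{v\in\Lambda:\sigma_v\ne\eta_v\}$, $t=\mathrm{dist}(i,\Theta)$, and
\[
p_\sigma=P_G(X_i=+\mid\sigma),\qquad p_\eta=P_G(X_i=+\mid\eta).
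\]
(For $i\in\Lambda\setminus\Theta$ the two probabilities would be equal, so nothing is lost by taking $i\notin\Lambda$.)

\subsection{Main Results}
The first statement is the main theorem of \cite{Zh08}.

\medskip
\textbf{Theorem 2.1} \emph{Suppose $\Delta(G,l)\le d$ and $(d-1)\tanh J<1$. For arbitrary external fields, if $t=kl+1$ with $k$ a positive integer, then}
\[
|\log p_\sigma-\log p_\eta|\le 4J\delta_i\big((d-1)\tanh J\big)^{t-1}.
\]

For the second statement, let $B_{\min},B_{\max}$ be the extreme values of $B_v$. Let $\alpha_{\min},\alpha_{\max}$ be the extreme values of $\beta_{uv}(-,y)-\beta_{uv}(+,y)$ over spins $y$ and oriented edges $(u,v)$. To each oriented edge attach the matrix $M_{xy}=e^{\beta_{uv}(x,y)}$, and put
\[
\gamma=\max_{(u,v)}\frac{|\det M|}{\min_y M_{+y}M_{-y}}.
\]
Replacing the minimum by the geometric mean shows that $\gamma\ge2\sinh 2J\ge4J$. So $g=\gamma(d-1)$ is at least $4$ when $(d-1)\theta\ge1$, and we may define
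\[
B(d,\alpha,\gamma)=\frac{(d-1)\alpha}{2}+\log\frac{\sqrt g+\sqrt{g-4}}{2}.
\]
Finally, set $\alpha_+=\max(\alpha_{\max},0)$ and $\alpha_-=\max(-\alpha_{\min},0)$.

\medskip
\textbf{Theorem 2.2} \emph{Suppose $\Delta(G,l)\le d$, $(d-1)\tanh J\ge1$, and
\[
B_{\min}>B(d,\alpha_+,\gamma)\quad\text{or}\quad B_{\max}<-B(d,\alpha_-,\gamma).
\]
Put $z=2B_{\min}-(d-1)\alpha_+$ or $z=-2B_{\max}-(d-1)\alpha_-$ respectively. Then $\kappa=ge^z/(1+e^z)^2$ is less than $1$, and if $t=kl+1$ with $k$ a positive integer,}
\[
|p_\sigma-p_\eta|\le\frac{\delta_i\gamma}{4}\,\kappa^{t-1}.
\]

Remark: The two cases coincide with those of \cite[Theorem 2.2]{Zh08} when $\alpha_{\max}\ge0$ and $\alpha_{\min}\le0$ respectively, as holds for Ising interactions $J_{uv}xy$. That statement omits the positive parts, and is false without them (Appendix, Example 1).

\medskip
\textbf{Theorem 2.3} \emph{Fix $d$, $J$ and, in the case of Theorem 2.2, the rate $\kappa$. Let $l/\log n$ lie between two fixed positive constants. There is an FPTAS for $Z(G)$ in each of the following cases:}

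\emph{(i) the system satisfies the hypotheses of Theorem 2.1 or 2.2;}

\emph{(ii) $(d-1)\tanh J<1$, and each self-avoiding tree of $G$ (see Section IV) has at most $(d-1)^l$ vertices of depth at most $l$.}

\medskip
Remark: In \cite[Theorem 2.3]{Zh08} the large field case is asserted under the volume bound of (ii) alone. This would imply $\mathrm{NP}=\mathrm{RP}$ (Appendix, Example 2).

\section{Proofs}
We start with a standard comparison of two coins (see, e.g., \cite[Lemma 2.1]{LY26}). Its equality case will matter.

\medskip
\textbf{Lemma 3.1} \emph{For $p,q\in(0,1)$,
\[
|p-q|\le\tanh\frac{|L(p)-L(q)|}{4},
\]
with equality if $L(p)+L(q)=0$.}

\medskip
\textbf{Proof:} Put $x=\sqrt{p(1-q)}$ and $y=\sqrt{q(1-p)}$. The two sides are $|x-y|(x+y)$ and $|x-y|/(x+y)$. By the AM--GM inequality $x+y\le1$, with equality if $p=1-q$. \ $\Box$

\medskip
Fix the data of Definition 2.2, with $t$ finite, and let
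\[
A=\{X_\Lambda=\sigma\}.
\]
Given $F\subseteq V\setminus\Lambda$, remove the vertices of $F$. On each edge $uv$ with $u\in F$ and $v\notin F$, put a sign $s_{uv}$ in place of the missing spin, so that the edge contributes $\beta_{uv}(s_{uv},x_v)$ to the exponent. Keep only the configurations with $x_\Lambda\in\{\sigma,\eta\}$, and multiply the weights of those in $A$ by a number $\lambda>0$. We call the resulting distribution on $\{\pm1\}^{V\setminus F}$ an \emph{$F$-state}.

Call a path $\Gamma=(v_0,\dots,v_r)$ \emph{admissible} if $v_0=i$, $1\le r\le t$, and $F=\{v_0,\dots,v_{r-1}\}$ avoids $\Lambda$. Define
\[
D(\Gamma)=\sup|\mu(A)-\mu'(A)|,
\]
over all $\lambda$ and all pairs of $F$-states that differ only in the sign on the last edge of $\Gamma$.

\medskip
\textbf{Lemma 3.2} \emph{We have $D(\Gamma)\le\theta$. If $r<t$, then
\begin{equation}\label{rec}
D(\Gamma)\le\theta\sum_w D(\Gamma w),
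\end{equation}
where $\Gamma w$ runs over the admissible one-step extensions of $\Gamma$. There are at most $\delta_{v_r}-1$ of them.}

\medskip
\textbf{Proof:} Let $v=v_r$. Changing the sign multiplies the weights by a function of $x_v$ alone. If $v\in\Lambda\setminus\Theta$, then $x_v$ is constant and $\mu=\mu'$. Otherwise the change shifts the log-odds of $X_v$ by at most $4J$ and preserves the conditional laws given $X_v$. By total probability,
\begin{equation}\label{tp}
\begin{split}
\mu(A)-\mu'(A)&=\big[\mu(X_v=+)-\mu'(X_v=+)\big]\\
&\quad\times\big[\mu(A|X_v=+)-\mu(A|X_v=-)\big].
\end{split}
\end{equation}
In absolute value, the first factor is at most $\theta$ by Lemma 3.1, and the second is at most $1$.

If $r<t$, then $v\notin\Theta$, so $v\notin\Lambda$. The laws $\mu(\cdot|X_v=\pm)$ are then $(F\cup\{v\})$-states that differ only in the signs on the edges $vw$ with $w\notin\Gamma$. Changing these signs one at a time bounds the second factor by $\sum_wD(\Gamma w)$. \ $\Box$

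\medskip
\textbf{Lemma 3.3} \emph{If $0\le\rho\le1$ and $D(i,w)\le\theta\rho$ for every neighbor $w$ of $i$, then}
\[
|\log p_\sigma-\log p_\eta|\le|L(p_\sigma)-L(p_\eta)|\le4J\delta_i\rho.
\]

\textbf{Proof:} Let $\mu,\mu'$ be $\{i\}$-states differing in one sign. Varying $\lambda$ adds the same arbitrary constant to $L(\mu(A))$ and $L(\mu'(A))$. To bound their difference we may therefore take their sum to be zero. By the equality case of Lemma 3.1 and the concavity of $\tanh$ on $[0,\infty)$,
\[
\tanh\frac{|L(\mu(A))-L(\mu'(A))|}{4}\le\rho\tanh J\le\tanh(\rho J).
\]
Thus one sign change moves $L(\mu(A))$ by at most $4J\rho$. Passing from all signs $-$ to all signs $+$ takes $\delta_i$ changes, and moves it by
\[
\begin{split}
&\log\frac{P_G(X_i=+,\sigma)}{P_G(X_i=+,\eta)}-\log\frac{P_G(X_i=-,\sigma)}{P_G(X_i=-,\eta)}\\
&\qquad=\log\frac{p_\sigma}{p_\eta}+\log\frac{1-p_\eta}{1-p_\sigma}=L(p_\sigma)-L(p_\eta).
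\end{split}
\]
The last two logarithms have the same sign, which gives the first inequality. \ $\Box$

\medskip
\textbf{Proof of Theorem 2.1:} Applying \eqref{avg} to a shortest path from $i$ to $\Theta$ shows $d\ge2$, so $\rho=((d-1)\theta)^{t-1}$ lies in $[0,1]$. Suppose $D(i,w)>0$. Start from the path $(i,w)$ and repeatedly take the extension with the largest $D$. By \eqref{rec}, $D$ stays positive, so we reach a path $v_0,\dots,v_t$. By Lemma 3.2, AM--GM and \eqref{avg},
\[
D(i,w)\le\theta^t\prod_{j=1}^{t-1}(\delta_{v_j}-1)\le\theta^t(d-1)^{t-1}=\theta\rho.
\]
Lemma 3.3 finishes the proof. \ $\Box$

\medskip
For large fields we only need another bound on the first factor of \eqref{tp}.

\medskip
\textbf{Proof of Theorem 2.2:} Reversing all spins exchanges the two cases, so we treat the first. Let
\[
\psi(y)=\big(2\cosh(\max(y,0)/2)\big)^{-2}.
\]
This function is nonincreasing and log-concave, and $p(1-p)\le\psi(L(p))$. The field hypothesis reads $e^{z/2}>(\sqrt g+\sqrt{g-4})/2$. Hence $z>0$ and $2\cosh(z/2)>\sqrt g$, so $\kappa=g\psi(z)<1$.

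Consider \eqref{tp} with $v\notin\Lambda$, and let $M$ be the matrix of the last edge of $\Gamma$. Let $\pi$ be the probability of $X_v=+$ when the contribution of that edge is omitted. Given all other spins, the log-odds of $X_v$ are then at least
\[
z_v=2B_{\min}-(\delta_v-1)\alpha_+,
\]
so $L(\pi)\ge z_v$. The first factor of \eqref{tp} has absolute value
\[
\frac{|\det M|\,\pi(1-\pi)}{\prod_{x=\pm}\big(\pi M_{x+}+(1-\pi)M_{x-}\big)}\le\gamma\,\psi(z_v),
\]
because weighted AM--GM bounds the denominator below by $(M_{++}M_{-+})^{\pi}(M_{+-}M_{--})^{1-\pi}$.

So \eqref{rec} holds with $\gamma\psi(z_v)$ in place of $\theta$. If $D(i,w)>0$, following the largest extension gives
\[
D(i,w)\le\theta\prod_{j=1}^{t-1}(\delta_{v_j}-1)\,\gamma\,\psi(z_{v_j}).
\]
By \eqref{avg} and $\alpha_+\ge0$, the mean of the $z_{v_j}$ is at least $z$. Jensen's inequality gives $\prod_j\psi(z_{v_j})\le\psi(z)^{t-1}$, and the degrees are handled as before. Thus $D(i,w)\le\theta\kappa^{t-1}$. Lemmas 3.1 and 3.3 give $|p_\sigma-p_\eta|\le J\delta_i\kappa^{t-1}$, and $J\le\gamma/4$. \ $\Box$

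\section{Approximating Partition Function}
The algorithm is Weitz's, and we claim no simplification of it. An FPTAS must return $Z(G)$ within a factor $e^{\pm\epsilon}$, for $0<\epsilon<1$, in time polynomial in $n$ and $1/\epsilon$. We count arithmetic operations on the weights.

The \emph{self-avoiding tree} $T_j$ is the tree of paths from $j$, with an extra leaf for each step that closes a cycle. Such a leaf is fixed to $+$ if the closing edge comes after the opening edge of the cycle in a fixed order of $E$, and to $-$ otherwise. Interactions, fields and fixed spins are copied from $G$. Weitz's identity \cite{We06,JS06} states that the conditional marginal of a free vertex $j$ in $G$ equals the marginal of the root of $T_j$.

Write $\kappa=(d-1)\theta$ if this is less than $1$, and otherwise take $\kappa$ from Theorem 2.2. Let $\Phi_j$ be the condition $X_1=\dots=X_{j-1}=+$, and put $p_j=P_G(X_j=+\mid\Phi_j)$. Then $Z(G)=W/\prod_jp_j$, where $W$ is the weight of the all-plus configuration.

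\medskip
\textbf{Algorithm:} Take the least $k\ge1$ with $4Jn\kappa^{kl}\le\epsilon/n$, and put $t=kl+1$. For each $j$, build $T_j$ under $\Phi_j$ down to depth $t$. Fix its free vertices of depth $t$ to $+$, and compute the root marginal $\widehat p_j$ by summing out spins from the leaves. Output $W/\prod_j\widehat p_j$.

\medskip
\textbf{Proof of Theorem 2.3:} The number $p_j$ is an average of root marginals over assignments to the free vertices of depth $t$. We compare two such assignments by applying Section III to the tree.

In case (i), the first $t$ vertices of an admissible path of length $t$ form a path in $G$ with the same degrees. So \eqref{avg} applies, and $D(j,w)\le\theta\kappa^{kl}$ as before. In case (ii), the descendants of a copy of $u$ embed in $T_u$, so $w$ has at most $(d-1)^{kl}$ descendants of depth $t$. Iterating \eqref{rec} gives the same bound. Lemma 3.3 now gives $|\log(\widehat p_j/p_j)|\le\epsilon/n$, and the output has the required accuracy.

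Let $N$ be the largest number of vertices of depth at most $l$ in any $T_u$. In case (ii), $N\le(d-1)^l$. In case (i), $N\le(l+1)ne^{dl}$, since the size of a level is at most the largest product of the numbers of children along a path leading to it. In both cases $N=e^{O(l)}$. Each truncated tree has at most $1+nN^k$ vertices and $kl=O(\log(n/\epsilon))$, so the running time is polynomial. \ $\Box$

\section{Conclusion and Further Work}
Under $(d-1)\tanh J<1$, Zhang's logarithmic mixing bound follows from the identity \eqref{tp}, a comparison of two coins, and the freedom to weight the two boundary conditions. The corrected large field bound follows from the same identity.

We bound the first factor of \eqref{tp} by its worst case at each step. It would be interesting to know whether a weighted version reaches the exact field thresholds for antiferromagnetic systems, obtained with potential functions in \cite{SST11,LLY11}.

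\section*{Appendix}
\textbf{Example 1:} \emph{Theorem 2.2 fails with $\alpha_{\max}$ in place of $\alpha_+$.} Let $G$ be the ball of radius $t$ about $i$ in the $3$-regular tree, and take $l=t-1$ and $d=7$. Put
\[
\beta_{uv}(x,y)=xy+4(x+y),\qquad h_v(x)=-4\delta_vx.
\]
Then $J=1$, $\alpha_{\max}=-6$ and $\gamma=e^{10}-e^6$, so
\[
B(7,-6,\gamma)<-13+\tfrac12\log6<-12=B_{\min}.
\]
The uncorrected statement would make the effect of the leaves on $i$ tend to zero as $t\to\infty$. But the linear terms cancel, leaving the zero-field Ising model with coupling $1$. Since $2\tanh1>1$, the root marginals under all-plus and all-minus leaves stay a positive distance apart \cite{Ly89}.

\medskip
\textbf{Example 2:} \emph{Large fields and the volume bound do not give an FPTAS unless $\mathrm{NP}=\mathrm{RP}$.} Take $\beta_{uv}(x,y)=-xy$ and $d=4$, so that $\alpha_{\max}=2$, and fix $B>B(4,2,\gamma)$. Summing out a leaf with field $B$ gives its neighbor the factor $2\cosh(B-x)=Ce^{-cx}$, with constants $C,c>0$.

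Fix an integer $m\ge B/c$. Attach $m$ such leaves to each vertex of a cubic graph $H$, and give the vertices of $H$ the field $mc$. All fields are now at least $B$. The self-avoiding trees have $O(2^l)$ vertices of depth at most $l$, which is below $3^l$ for large $l$. Yet the partition function is $C^{m|V(H)|}$ times that of the zero-field Ising model on $H$ with coupling $-1$. This model is in the non-uniqueness region of the $3$-regular tree, so it has no FPRAS on cubic graphs unless $\mathrm{NP}=\mathrm{RP}$ \cite{SS12}.

\begin{thebibliography}{99}

\bibitem{BG06} A. Bandyopadhyay and D. Gamarnik, Counting without sampling: new algorithms for enumeration problems using statistical physics, \emph{SODA} (2006), 890--899.

\bibitem{Bi57} G. Birkhoff, Extensions of Jentzsch's theorem, \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.

\bibitem{CCYZ24} X. Chen, Z. Chen, Y. Yin and X. Zhang, Rapid mixing at the uniqueness threshold, arXiv:2411.03413.

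\bibitem{CF24} X. Chen and W. Feng, Rapid mixing via coupling independence for spin systems with unbounded degree, arXiv:2407.04672.

\bibitem{GMP05} L. A. Goldberg, R. Martin and M. Paterson, Strong spatial mixing with fewer colors for lattice graphs, \emph{SIAM J. Comput.} 35 (2005), 486--517.

\bibitem{Ho63} E. Hopf, An inequality for positive linear integral operators, \emph{J. Math. Mech.} 12 (1963), 683--692.

\bibitem{JVV86} M. Jerrum, L. Valiant and V. Vazirani, Random generation of combinatorial structures from a uniform distribution, \emph{Theoret. Comput. Sci.} 43 (1986), 169--188.

\bibitem{JS06} K. Jung and D. Shah, Inference in binary pair-wise Markov random fields through self-avoiding walks, arXiv:cs/0610111v2.

\bibitem{LLY11} L. Li, P. Lu and Y. Yin, Correlation decay up to uniqueness in spin systems, arXiv:1111.7064.

\bibitem{LY26} Z. Li and K. Yang, Spatial mixing and deterministic approximate counting of multi-spin systems beyond bounded degree graphs, arXiv:2609.12352.

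\bibitem{Ly89} R. Lyons, The Ising model and percolation on trees and tree-like graphs, \emph{Comm. Math. Phys.} 125 (1989), 337--353.

\bibitem{MS08} E. Mossel and A. Sly, Rapid mixing of Gibbs sampling on graphs that are sparse on average, \emph{SODA} (2008), 238--247.

\bibitem{SST11} A. Sinclair, P. Srivastava and M. Thurley, Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs, arXiv:1107.2368.

\bibitem{SS12} A. Sly and N. Sun, The computational hardness of counting in two-spin models on $d$-regular graphs, \emph{FOCS} (2012), 361--369.

\bibitem{Sp18} Y. Spinka, Finitary codings for spatial mixing Markov random fields, arXiv:1803.10578.

\bibitem{We06} D. Weitz, Counting independent sets up to the tree threshold, \emph{STOC} (2006), 140--149.

\bibitem{Zh08} J. Zhang, Strong spatial mixing and approximating partition functions of two-state spin systems without hard constrains, arXiv:0812.0754.

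\bibitem{ZLB09} J. Zhang, H. Liang and F. Bai, Approximating partition functions of two-state spin systems, arXiv:0911.5486.

\end{thebibliography}

\end{document}
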